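# A Simpler Proof of the $O(n^3+kn)$ Bound for Monotone Parametric Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Tardos [10] studied monotone parametric networks with $n$ nodes. They proved that if $k$ parameter values arrive in increasing or in decreasing order, then a minimum cut and a maximum flow (updated in place) can be found on line for all of them in $O(n^3+kn)$ time. Their proof builds on the Goldberg-Tarjan algorithm, a procedure for restarting it at each value, and a separate search for the cuts. We give a short, self-contained proof. It uses an algorithm whose state needs no repair when the parameter changes, and it reads both the flow and the cut from two invariants. We also deduce their corresponding bound for minimum cuts when the values arrive in arbitrary order.

## 1 Introduction and Background

The only fact about flows that we assume is the elementary optimality test. If a flow fills every edge leaving the source side of a cut and uses no edge entering it, then the flow is maximum and the cut is minimum.

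Let $G$ be a directed network with $n$ nodes, $m$ edges, source $s$, sink $t$, and nonnegative real capacities. Edges into $s$ or out of $t$ can be left empty and an edge $(s,t)$ can be filled, so we disregard these. The $p=n-2$ nodes other than $s$ and $t$ are the *inner* nodes. We assume $p\ge1$ and number them $N=\{0,\dots,p-1\}$. For $v,w\in N$, let $a_v$, $b_v$ and $c(v,w)$ be the capacities of $(s,v)$, $(v,t)$ and $(v,w)$. A missing edge has capacity zero.

An *inner flow* is a function $f$ on $N\times N$ with
$$f(v,w)=-f(w,v)\le c(v,w).$$
It places $\max\{f(v,w),0\}$ units on edge $(v,w)$, and no conservation is required. The *load* of $v$ is its net inflow $x(v)=\sum_{u\in N}f(u,v)$. A pair $(v,w)$ is *saturated* if $f(v,w)=c(v,w)$. In that case edge $(v,w)$ is full and edge $(w,v)$ is empty.

### 1.1 Ideas taken from earlier work

Our algorithm belongs to the push-relabel family, and several of its ingredients are known.

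Node labels, pushes to lower nodes, and the cyclic scan of a node's neighbors are due to Goldberg and Tarjan [7]. Keeping the labels from one parameter value to the next is the idea of Gallo, Grigoriadis and Tarjan [6]. Our sweeps resemble Tarjan's waves [12], and we count them by the highest-label argument of [2] and [10].

Hochbaum's pseudoflow method [11] treats source and sink edges as node weights, and recovers a feasible flow in a separate computation. That an unused label yields a saturated cut is the basis of gap relabeling ([4]; see also [3]). Frank and Miklós [5] use it as a stopping rule in their simplified push-relabel algorithms.

We prove below everything that we need about these ideas.

## 2 Monotone parametric flow and the Gusfield-Tardos bound

The network is *monotone parametric* if each $a_v$ is a nondecreasing function of a real parameter $\lambda$, each $b_v$ is a nonincreasing function of $\lambda$, and $c$ is fixed. We write $G(\lambda)$ for the network at a given value.

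An arithmetic operation, or the evaluation of one capacity, takes unit time. As in the algorithm of [10], the flow for each value is present in memory before the next value is read, and is then updated in place. (Writing out $k$ separate copies would by itself take $km$ steps.)

The main result of Gusfield and Tardos [10, Theorem 2.2], which improves the $O(n^3+kn^2)$ bound of [6], is as follows.

**Theorem 2.1** *Let $G$ be a monotone parametric network with $n$ nodes, and let $\lambda_1,\dots,\lambda_k$ arrive in increasing order or in decreasing order. Then $O(n^3+kn)$ time in total suffices to find, on line, a maximum flow and a minimum cut in every $G(\lambda_i)$.*

The proof in [10] takes the correctness of the Goldberg-Tarjan algorithm and its label bound from [7]. At each new value it converts the old flow to a preflow as in [6]. It must then check that the labels remain valid, and it orders the adjacency lists specially so that the scanning pointers remain valid too. Finally, it finds the cuts by an incremental search of the residual graph, which depends on the theorem that the leftmost minimum cuts are nested.

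A flow update between values is also central to the later framework of Granot, McCormick, Queyranne and Tardella [8]. The recent simplification of Beines et al. [1] concerns a different task, finding all breakpoints, and takes $O(n^2m)$ time.

### 2.1 Main Result: Parametric flow without a flow update

Two changes shorten the proof. The first, and the more important, is to store no flow on the source and sink edges. Instead, each node has a quota for its load, and the quota depends on the node's label. The second is to keep a node's label and scanning pointer in one counter, so that one inequality governs both.

We describe the algorithm for increasing values. For decreasing values, reverse all edges, exchange $s$ and $t$, and replace $\lambda$ by $-\lambda$.

The *quota* of $v$ at level $j$, for the current $\lambda$, is
$$
q_v(j)=\begin{cases}
-a_v & \text{if } j<0,\\
b_v-a_v & \text{if } 0\le j<p,\\
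b_v & \text{if } j\ge p.
\end{cases}
$$
These are the loads that balance $v$ when it uses to capacity only its source edge, both its source and sink edges, or only its sink edge. Note that $q_v(j)$ is nondecreasing in $j$ and *nonincreasing in $\lambda$*.

The state of the algorithm is an inner flow $f$ and an integer counter $h(v)$ for each $v\in N$, all initially zero. The *label* of $v$ is $d(v)=\lfloor h(v)/p\rfloor$. Its *excess* is $e(v)=x(v)-q_v(d(v))$, and $v$ is *active* if $e(v)>0$.

> **Step at an active node $v$.** Let $w=h(v)\bmod p$. If $d(w)<d(v)$, *push* the amount $\min\{e(v),\,c(v,w)-f(v,w)\}$, adding it to $f(v,w)$ and subtracting it from $f(w,v)$. Then, if $v$ is still active, add 1 to $h(v)$.
>
> **Sweep.** List the inner nodes by nonincreasing label. For each node in this list, perform steps at it while it is active.
>
> **Algorithm.** When a value of $\lambda$ arrives, repeat sweeps until one of them changes no label.

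**Lemma 2.2** *While the algorithm processes increasing values, the following hold at all times for all $v,w\in N$.*

(A) *If $(v,w)$ is not saturated, then $h(v)\le p\,(d(w)+1)+w$.*

(B) $x(v)\ge q_v(d(v)-1)$.

**Proof** Both hold initially, when (B) says $0\ge -a_v$. An increase of $\lambda$ does not affect (A), and cannot raise the right side of (B).

Consider a push from $v$ to $w$. The only pair that can become unsaturated is $(w,v)$, and it satisfies (A) since $h(w)<h(v)<p\,(d(v)+1)$. The only load that can fall is $x(v)$, and it remains at least $q_v(d(v))\ge q_v(d(v)-1)$.

Consider an increment of $h(v)$. Beforehand $x(v)>q_v(d(v))$, and the label rises by at most one, so (B) is preserved. The increment can violate (A) only for an unsaturated pair $(v,w)$ with $h(v)=p\,(d(w)+1)+w$. But then $w=h(v)\bmod p$ and $d(w)<d(v)$, so this very step pushed to $w$. Since $v$ stayed active, that push left $(v,w)$ saturated. $\square$

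Because $w<p$, (A) gives $d(v)\le d(w)+1$ for every unsaturated pair. Writing $S_j=\{v\in N: d(v)>j\}$, we conclude:

(C) *If no node has label $j$, then every pair from $S_j$ to $N\setminus S_j$ is saturated.*

**Proof of Theorem 2.1** We first show that an active node $v$ has $d(v)<2p$. Suppose not. Then the other $p-1$ nodes leave some label $j\in\{p,\dots,2p-1\}$ unused, and $v\in S_j$. By (C) no inner flow enters $S_j$, so the loads in $S_j$ sum to at most zero. But $x(u)\ge b_u\ge0$ for all $u\in S_j$ by (B), and $x(v)>b_v\ge 0$ because $v$ is active. This is a contradiction.

Hence no counter exceeds $2p^2$. Over all $k$ values there are at most $2p^3$ increments and $2p^2$ label changes, and therefore at most $2p^2+k$ sweeps. A step without an increment ends its node's turn, so each sweep contains at most $p$ such steps. The total number of steps is thus at most
$$2p^3+p\,(2p^2+k).$$
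With $c$, $f$ and $x$ kept in arrays, a step takes constant time. The list for a sweep is made by bucket sort in $O(p)$ time. So the algorithm takes $O(n^3+kn)$ time.

Now consider the last sweep for some value $\lambda$, in which no label changes. Each node is inactive at the end of its turn. It receives nothing afterwards, since all nodes with higher labels precede it. So the sweep ends with no active node, and by (B)
$$-a_v\le q_v(d(v)-1)\le x(v)\le q_v(d(v))\le b_v\qquad\text{for all } v\in N. \tag{1}$$
Extend $f$ to the source and sink edges by
$$f(s,v)=\min\{a_v,\;b_v-x(v)\},\qquad f(v,t)=\min\{a_v+x(v),\;b_v\}.$$
These amounts are within capacity, are nonnegative by (1), and satisfy $f(s,v)+x(v)=f(v,t)$. We therefore have a flow in $G(\lambda)$.

Since there are only $p$ inner nodes, some label $j\in\{0,\dots,p\}$ is unused. If $v\in S_j$, then $d(v)\ge1$, so (1) gives $x(v)\ge b_v-a_v$ and the edge $(v,t)$ is full. If $v\in N\setminus S_j$, then $d(v)<p$, so (1) gives $x(v)\le b_v-a_v$ and the edge $(s,v)$ is full. With (C), this shows that all edges leaving $\{s\}\cup S_j$ are full and all edges entering it are empty. Hence the flow is maximum and this cut is minimum. Extending $f$ and listing $S_j$ take $O(n)$ time for each value. $\square$

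**Remark** Monotonicity enters only in the second sentence of the proof of Lemma 2.2, which replaces the whole restart argument. Fact (C) provides both the label bound and the cuts, so residual paths, graph searches and the nesting theorem are not needed.

**Remark** The algorithm uses $O(n^2)$ space, and the minimum cut it reports need not be the leftmost one. We do not reprove the further bounds of [10] that depend on $m$.

## 3 Minimum cuts for values in arbitrary order

This section is not needed for Theorem 2.1. Gusfield and Tardos [10, Theorem 3.1], building on Gusfield and Martel [9], extend their bound for minimum cuts to values in any order. They rely on procedure *slice* of [6], which continues a flow computation after contracting the network. We keep from [6] the ideas of racing an increasing computation against a decreasing one, and of starting afresh only on the smaller side of a cut. However, we never contract the network of a running computation, so Theorem 2.1 can be applied as it stands.

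We identify a cut with the set $X\subseteq N$ of inner nodes on its source side. The following lemma is standard (see [13]).

**Lemma 3.1** *In a monotone parametric network, let $X$ and $Y$ be minimum cuts for $\mu$ and $\lambda$ respectively, where $\mu\le\lambda$. Then $X\cap Y$ is minimum for $\mu$ and $X\cup Y$ is minimum for $\lambda$.*

**Proof** Up to a term independent of $Z$, the capacity of a cut $Z$ in $G(\lambda)$ is
$$\kappa_\lambda(Z)=\sum_{v\in Z,\;w\in N\setminus Z}c(v,w)+\sum_{v\in Z}\bigl(b_v(\lambda)-a_v(\lambda)\bigr).$$
We have $\kappa_\mu(X\cap Y)+\kappa_\lambda(X\cup Y)\le\kappa_\mu(X)+\kappa_\lambda(Y)$. Indeed, no $c(v,w)$ occurs more often on the left than on the right. The node terms differ only for $v\in X\setminus Y$, where $b_v-a_v$ is evaluated at $\lambda$ on the left and at $\mu$ on the right. Since both terms on the right are minima, so are both terms on the left. $\square$

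Suppose that $\mu\le\lambda\le\nu$, and that $L\subseteq R$ are minimum cuts for $\mu$ and $\nu$. Two applications of the lemma give:

(D) *If $Y$ is minimum for $\lambda$, then so is $(Y\cup L)\cap R$, which lies between $L$ and $R$.*

This also holds with the conventions $L=\emptyset$ for $\mu=-\infty$ and $R=N$ for $\nu=\infty$.

**Theorem 3.2** *Let $G$ be a monotone parametric network with $n$ nodes, and let $\lambda_1,\dots,\lambda_k$ arrive in arbitrary order. Then $O(n^3+kn)$ time in total suffices to find, on line, a minimum cut in every $G(\lambda_i)$.*

**Proof** We keep the reported cuts $X(\lambda)$ nested, starting with $X(-\infty)=\emptyset$ and $X(\infty)=N$. Consecutive answered values $\mu<\nu$ bound an *interval*, whose *nodes* are $X(\nu)\setminus X(\mu)$. There are at most $p+1$ distinct cuts. We store them in order, each with the least and greatest value for which it was reported, so that a new value $\lambda$ can be located in $O(n)$ time. If $\lambda$ lies in the closed range of one stored cut, we report that cut, which is correct by (D). Otherwise $\lambda$ lies in an interval $(\mu,\nu)$ that has nodes.

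Each such interval owns a *solver*. To create a solver for $(\mu,\nu)$, contract $X(\mu)$ into $s$ and $N\setminus X(\nu)$ into $t$. On the resulting monotone network set up two copies of the algorithm of Theorem 2.1, one for increasing and one for decreasing values. By (D), throughout the interval a minimum cut of this network gives a minimum cut of $G$. We begin with one solver, for $(-\infty,\infty)$.

A solver may later be handed to a subinterval, but its network never changes. We maintain that its increasing copy has processed no value above the left end of its current interval, and its decreasing copy no value below the right end. Both copies can therefore accept $\lambda$.

Run the two copies on $\lambda$, alternating single instructions and logging all changes to memory, until one yields a minimum cut $Y$ of $G(\lambda)$. Report $X(\lambda)=(Y\cup X(\mu))\cap X(\nu)$. If $(\mu,\lambda)$ has no more nodes than $(\lambda,\nu)$, let the increasing copy finish and undo the decreasing copy's work on $\lambda$. Then hand the solver to $(\lambda,\nu)$, and create a *child* solver for $(\mu,\lambda)$ if that interval has nodes. In the other case act symmetrically.

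The work undone is at most the work kept, plus a constant. So by Theorem 2.1, a solver whose network has $r$ inner nodes and which handles $\ell$ values runs in $O(r^3+\ell r)$ time. Creating it takes $O(rn)$ time. Each value goes to at most one solver, so the terms $\ell r$ and the remaining bookkeeping total $O(kn)$.

The children of a solver have disjoint subsets of its nodes, each of at most half the size. Hence the solvers in generation $i\ge0$ have disjoint node sets of size at most $n/2^i$, and for them
$$\sum (r^3+rn)\le n^3/4^i+n^2.$$
Summing over the at most $1+\log_2 n$ generations gives $O(n^3)$. $\square$
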